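# On the order of pixels in Cholesky whitening and the comparison of images

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholesky whitening is a standard way to resample images with spatially correlated errors, and it requires the pixels to be listed in some order. We ask whether a whitened residual still belongs to its own pixel, and whether this depends on the list. For Matérn correlations in the plane, we prove that the Cholesky factor is exponentially localized on the scale of the correlation range. The constants do not depend on the number, the configuration or the order of the pixels. It follows that whitening nearly commutes with multiplication by a smooth standard deviation surface when the range is short. This yields a sign-flip bootstrap for the $\mathcal L^2$ comparison of two images with heteroscedastic spatial errors. For Gaussian errors with a common Matérn correlation, a common dense design and an accurate range estimate, the test has asymptotically correct level in every non-random order, provided the ratio of range to bandwidth tends to zero. This proviso cannot be dropped. When the two are equal, there are null models in which the test nearly always rejects if the image is scanned from left to right, and nearly never if it is scanned from right to left.

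**Keywords:** Cholesky factor; images; Matérn correlation; ordering; wild bootstrap; heteroscedastic spatial errors

## 1. Introduction

Two images of one subject, taken under different conditions, are often compared by smoothing both and integrating the squared difference. Wang and Ye (2010) developed such a test from the curve comparison of Dette and Neumeyer (2001), and calibrated it in two ways. For independent errors with unequal variances they used the wild bootstrap of Wu (1986), which leaves every residual at its own pixel. For correlated errors with constant variance they whitened the residuals by a Cholesky factor, resampled them and restored the correlation, a scheme that goes back to Solow (1985). They observed that neither procedure covers errors that are both heteroscedastic and correlated.

The second procedure contains an unstated choice. A Cholesky factor is defined only after the pixels have been put in a list, and the $j$th whitened residual is a combination of all the first $j$ residuals. *Does it still belong to the $j$th pixel, whatever the list?* If so, it carries the local error variance, and the two bootstraps can be merged.

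Existing results on the decay of Cholesky factors are of two kinds. The first treats matrices with off-diagonal decay and a bounded inverse (Benzi and Tůma, 2000; Krishtal et al., 2015). These bounds deteriorate with the condition number, which diverges when the pixels become small relative to the correlation range. The second kind rests on the screening effect (Stein, 2002). Schäfer et al. (2021) prove exponential decay for Green's functions of elliptic operators of integer order, homogeneously spread sites and a coarse-to-fine ordering. Their decay holds on the fine scale of the current spacing, but their assumptions exclude both row-by-row scanning and the exponential correlation in the plane. Orderings have been compared empirically by Guinness (2018) and Sen and Saha (2026). We know of no localization bound that is uniform over orderings and free of the condition number.

On the resampling side, wild multipliers have long been applied to autoregressive innovations (Gonçalves and Kilian, 2004), where time supplies the order. In space, one can estimate the variance surface and standardize before whitening (Castillo-Páez et al., 2020). One can also use dependent multipliers (Shao, 2010; Conley et al., 2023), which need a tuning parameter but no parametric correlation model.

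In this paper we answer the question for the Matérn family. Section 2 gives the localization theorem, its consequence for heteroscedastic errors, and a bootstrap test that estimates no variance surface. Section 3 contains three analytical examples, including one in which the scanning direction decides the outcome of the test. Section 4 has closing remarks. The theorems are proved in the Appendix.

## 2. Whitening and testing the equality of images

### 2.1. Model for images with heteroscedastic spatial errors

Two images are observed at distinct sites $x_1,\dots,x_n\in\Omega=[0,1]^2$:

$$Y_{ij}=m_i(x_j)+\sigma_i(x_j)Z_i(x_j),\qquad i=1,2,\quad j=1,\dots,n. \tag{2.1}$$

Here $Z_1,Z_2$ are independent centred Gaussian fields with covariance $\rho((x-x')/\varphi)$, where

$$\rho(x)=c_\nu\int_{\mathbb R^2}e^{i\omega\cdot x}(1+|\omega|^2)^{-s}\,d\omega,\qquad s=\nu+1,\quad \nu>0,\quad \rho(0)=1 .$$

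We call $\varphi$ the range. The case $\nu=1/2$ is the exponential correlation $e^{-|x|}$ used by Wang and Ye. The numbering of the sites is the *order*. It is arbitrary but non-random.

Let $R=(\rho((x_i-x_j)/\varphi))_{i,j}=LL^T$, with $L$ lower triangular and positive on the diagonal. Each row of $L$ has unit length, and $L_{ij}^2$ is the share of the variance at pixel $i$ that a sequential analysis of variance credits to pixel $j$.

Let $k$ be the real even function whose Fourier transform is proportional to $(1+|\omega|^2)^{-s/2}$ and whose $L^2$ norm is one. Put $k_x(y)=\varphi^{-1}k((y-x)/\varphi)$, so that $\langle k_x,k_{x'}\rangle=\rho((x-x')/\varphi)$. The Gram–Schmidt orthonormalization of $k_{x_1},\dots,k_{x_n}$ is

$$\psi_j=\sum_{i\le j}(L^{-1})_{ji}\,k_{x_i},\qquad L_{ij}=\langle k_{x_i},\psi_j\rangle .$$

If a field is written as blurred white noise, $Z(x)=\int k_x\,d\mathcal W$, then its $j$th whitened value is $\int\psi_j\,d\mathcal W$. Thus $\psi_j$ shows where that value comes from.

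### 2.2. Locating the whitened residuals

**Theorem 2.1.** *Let $0<a<a_\nu=\sin\{\pi/(2\nu+2)\}$. There is a constant $C=C(a,\nu)$ such that the following hold for every $\varphi>0$, every finite set of sites in $\mathbb R^2$ and every order.*

*(i) For every square $Q$ of side $\varphi$, with centre $z_Q$, and all real numbers $c_j$,*

$$\int e^{2a|y-z_Q|/\varphi}\Big(\sum_{j:\,x_j\in Q}c_j\psi_j(y)\Big)^2dy\le C\sum_{j:\,x_j\in Q}c_j^2 .$$

*(ii) For every $i$,*

$$\sum_j e^{2a|x_i-x_j|/\varphi}L_{ij}^2\le C .$$

So all pixels farther than $r$ from a given pixel are together credited with at most $Ce^{-2ar/\varphi}$ of its variance. For the exponential correlation, every $a<\sqrt3/2$ is allowed. No $a>1$ is possible, since $L_{21}=e^{-|x_1-x_2|/\varphi}$.

The proof starts from exponential tilting in the manner of Combes and Thomas (1973), which localizes each $\psi_j$ separately. The difficulty is that a square may contain arbitrarily many sites. To sum over them one must control triangular truncation, whose operator norm grows like $\log n$. We use instead its boundedness in a Schatten norm, together with a moment inequality that improves itself.

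For a function $\sigma(x)=\int e^{i\xi\cdot x}\mu(d\xi)$, put $\|\sigma\|_*=\int(1+|\xi|)^s|\mu|(d\xi)$. A function with more than $s+1$ continuous derivatives near $\Omega$ has an extension of finite norm. Three derivatives suffice for the exponential correlation. For matrices, $\|\cdot\|$ is the operator norm.

**Theorem 2.2.** *Let $\varphi\le1$ and $D=\operatorname{diag}(\sigma(x_j))$. For every set of sites and every order,*

$$\|L^{-1}DL-D\|\le C_\nu\,\varphi\,\|\sigma\|_* . \tag{2.2}$$

*If $\sigma\ge\sigma_0>0$ at the sites and $\epsilon=C_\nu\varphi\|\sigma\|_*/\sigma_0\le1$, then in the positive semidefinite ordering*

$$(1-\epsilon)^2LD^2L^T\preceq DRD\preceq(1+\epsilon)^2LD^2L^T .$$

In other words, whitening a heteroscedastic field as if it were homoscedastic gives independent variables with standard deviations $\sigma(x_j)$, up to an error of order $\varphi$. This order is exact. For two sites at distance $\varphi$, the off-diagonal entry of $L^{-1}DL$ is $\{\sigma(x_2)-\sigma(x_1)\}L_{21}/L_{22}$.

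### 2.3. Bootstrap approximation

Let $Y=(Y_{1j}-Y_{2j})_j$ be the difference image, and let $(SY)(x)=\sum_jW_j(x)Y_j$ be a linear smoother with bandwidth $h$. We test $H_0:m_1=m_2$ with

$$T=\int_\Omega(\hat m_1-\hat m_2)^2\,dx=\|SY\|^2 .$$

**Algorithm 2.1.** Wild Cholesky bootstrap for heteroscedastic spatial errors.

1. List the pixels in any non-random order. Estimate the range by $\hat\varphi$, and compute the Cholesky factor $\hat L$ of the corresponding correlation matrix.
2. For $b=1,\dots,B$, draw a diagonal matrix $V_b$ of independent fair signs, and compute $T_b^*=\|S\hat LV_b\hat L^{-1}Y\|^2$.
3. Report the $p$-value $P=(1+\#\{b:T_b^*\ge T\})/(B+1)$.

We consider sequences of models in which $\nu$, $B$ and a constant $C_0$ stay fixed, and everything else may vary subject to the following conditions.

**(C1)** $\|\sigma_1\|_*,\|\sigma_2\|_*\le C_0$, and $\sigma_1^2+\sigma_2^2\ge1/C_0$ on $\Omega$.

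**(C2)** $\varphi\le h\le1$. For $x\in\Omega$ we have $\sum_jW_j(x)=1$, and $W_j(x)=0$ if $|x-x_j|>C_0h$. Moreover $\sum_{x_j\in Q}|W_j(x)|\le C_0\varphi^2/h^2$ for every square $Q$ of side $\varphi$.

**(C3)** $\varphi/h\to0$ and $\log(\hat\varphi/\varphi)=o_P(h)$.

Condition (C2) requires the design to be dense on the scale $\varphi$. It puts no upper bound on $n$ and no lower bound on the distance between sites.

**Theorem 2.3.** *Assume (2.1) and (C1)–(C3), with any sequence of orders.*

*(i) Under $H_0$, with an arbitrary common surface, $P$ converges in distribution to the uniform law on $\{1,\dots,B+1\}/(B+1)$.*

*(ii) Let $\delta=m_1-m_2$ be the restriction of a function in the Sobolev space $H^s(\mathbb R^2)$, and let $S\delta$ denote its smoothed pixel values. If $\|S\delta\|\ge\|\delta\|_{H^s}/C_0$ and $h\|S\delta\|^2/\varphi^2\to\infty$, then $P=1/(B+1)$ with probability tending to one.*

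The proof compares the procedure with an exact randomization test, in the spirit of Canay et al. (2017).

**Remark 2.1.** When $h\to0$, the first condition in (ii) holds for multiples of any fixed smooth function that does not vanish identically on $\Omega$. The test then detects amplitudes of larger order than $\varphi h^{-1/2}$. This is the usual rate $(Nh)^{-1/2}$ for $N$ independent pixels, with $N$ replaced by the effective sample size $\varphi^{-2}$.

## 3. Examples

### 3.1. A regular grid with unknown range

Take the exponential correlation and a square grid of spacing $\Delta\le\varphi$. Assume (C1) and $\varphi/h\to0$, with $h\le1$. Nadaraya–Watson weights satisfy (C2) if the kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin.

To estimate the range, sum over horizontally adjacent pairs of pixels:

$$U_1=\sum(Y_j-Y_{j'})^2,\qquad U_0=\sum(Y_j^2+Y_{j'}^2),\qquad 1-e^{-\Delta/\hat\varphi}=U_1/U_0 .$$

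Set $\hat\varphi=1$ if the last equation has no solution. We verify (C3) under $H_0$.

Put $r=1-e^{-\Delta/\varphi}\in[\Delta/(2\varphi),\,1-1/e]$. Since the $\sigma_i$ are Lipschitz,

$$\mathbb EU_0\asymp\Delta^{-2},\qquad \mathbb EU_1=r\,\mathbb EU_0+O(1)\asymp(\Delta\varphi)^{-1}.$$

A sum $U$ of squares of centred Gaussian variables has $\operatorname{Var}U\le2\lambda\,\mathbb EU$, where $\lambda$ is the largest eigenvalue of their covariance matrix. The spectral density of $Z_i$ on the grid is proportional to

$$(\varphi/\Delta)^2\sum_{l\in\mathbb Z^2}\{1+(\varphi/\Delta)^2|\omega+2\pi l|^2\}^{-3/2}.$$

It is at most $C\varphi^2/\Delta^2$, and its product with $|1-e^{i\omega_1}|^2$ is bounded. Hence $\lambda\le C\varphi^2/\Delta^2$ for $U_0$. For $U_1$ we get $\lambda\le C$, since the increments of $\sigma_i$ contribute at most $C\Delta^2\cdot\varphi^2/\Delta^2$.

Both sums therefore have relative standard deviation $O(\varphi)$. Thus $\hat\varphi/\varphi-1=O_P(\varphi)$, and (C3) holds. The same eigenvalue bounds show that a uniformly Lipschitz $\delta$ with $\sup\delta^2=o(h)$ changes $\log U_0$ and $\log U_1$ by $o_P(h)$. So (C3) also holds under these alternatives.

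### 3.2. An image for which the scanning direction matters

Divide $\Omega$ into $q\times q$ pixels with sites at their centres, and let $\varphi=h=1/q$. Let $W_j$ be the indicator of the $j$th pixel, and let the range be known. Take $m_1=m_2$ and $\sigma_1=\sigma_2=\sigma/\sqrt2$, where $\sigma(x)=\exp(\kappa x^{(1)})$ on $\Omega$ and $x^{(1)}$ is the horizontal coordinate. Every assumption of Theorem 2.3(i) holds except $\varphi/h\to0$.

**Proposition 3.1.** *There is $C=C(\nu)$ such that the following holds for every fixed $\kappa\ge1$. If the columns are listed from left to right, then*

$$\liminf_{q\to\infty}\Pr\{P=1/(B+1)\}\ge1-CB/\kappa .$$

*If they are listed from right to left, then $\liminf_{q\to\infty}\Pr\{P=1\}\ge1-CB/\kappa$.*

*Proof.* Write $\sigma_{(j)}=\sigma(x_j)$ and $A=\varphi^2L^TL$. The row sums of $R$ are bounded, so $\|A\|\le C\varphi^2$. Also $\operatorname{tr}A=1$, and therefore $\operatorname{tr}A^2\le C\varphi^2$.

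The vector $L^{-1}Y$ has covariance $\Sigma=(D+N)(D+N)^T$, where $N=L^{-1}DL-D$ is strictly lower triangular. By Theorem 2.2, $\|\Sigma-D^2\|=O_\kappa(\varphi)$ and $\Sigma_{jj}=\sigma_{(j)}^2+O_\kappa(\varphi^2)$. Since $\mathbb ET^*=\sum_jA_{jj}\Sigma_{jj}$,

$$\mathbb E(T-T^*)=\varphi^2\sum_{i,j}L_{ij}^2\big(\sigma_{(i)}^2-\sigma_{(j)}^2\big)+O_\kappa(\varphi^2).$$

In the left-to-right order every term of the sum is nonnegative. Let $\rho_1$ be the correlation of adjacent pixels. If pixel $i$ is not in the first column, the earlier columns contain its left neighbour, so they explain at least $\rho_1^2$ of its variance. For $j$ in those columns, $\sigma_{(i)}^2-\sigma_{(j)}^2\ge\sigma_{(i)}^2(1-e^{-2\kappa\varphi})$. Hence

$$\mathbb E(T-T^*)\ge\varphi\{\rho_1^2(e^{2\kappa}-1)-o(1)\}.$$

In the opposite order, the same argument gives this lower bound for $\mathbb E(T^*-T)$.

For every sign matrix $V$, including $V=I$,

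$$\operatorname{Var}(T^*\mid V)=2\sum_{j,l}A_{jl}^2\sigma_{(j)}^2\sigma_{(l)}^2+O_\kappa(\varphi^3)\le2\|A\|^2\sum_j\sigma_{(j)}^4+O_\kappa(\varphi^3).$$

The right side is at most $C\varphi^2e^{4\kappa}/\kappa+O_\kappa(\varphi^3)$. Moreover $\operatorname{Var}\mathbb E(T^*\mid V)=2\sum_{j\ne l}A_{jl}^2\Sigma_{jl}^2=O_\kappa(\varphi^4)$. By Chebyshev's inequality, $T-T^*$ has the sign of its mean except with probability $C/\kappa+o(1)$. A union bound over the $B$ replicates completes the proof. ∎

Each pixel inherits its bootstrap variance from pixels about $\varphi$ earlier in the scan. For an unsmoothed image in the plane, the resulting bias has the same order as the standard deviation of $T$.

### 3.3. A correlation without localization

Fast decay of the correlation is not enough for Theorem 2.1. Let $\rho(x)=e^{-|x|^2}$, for which $k$ is a Gaussian kernel. For $u\in L^2$ the function $x\mapsto\langle k_x,u\rangle$ is real analytic, so the $k_x$ with $x$ in any disc span a dense subspace. This phenomenon is familiar in kriging (Vazquez and Bect, 2010). If we first list sufficiently many sites from a distant disc, they are credited with an arbitrarily large share of the variance at the next pixel.

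## 4. Closing remarks

For Matérn errors, a whitened residual belongs to its own pixel up to the correlation range, in every order. The order can move variance over that distance, but only an exponentially small share moves much farther. Under (C1)–(C3) the displacement is asymptotically invisible to the $\mathcal L^2$ test. Proposition 3.1 shows that it can be decisive when the bandwidth equals the range.

Theorems 2.1 and 2.2 are non-asymptotic statements about matrices. Theorem 2.3 is more restrictive. It assumes Gaussian errors, known $\nu$, a design and a correlation shared by both images, and a range tending to zero. It does not cover a fixed range on a fixed window. We have also not determined the best exponent in Theorem 2.1, which for the exponential correlation lies between $\sqrt3/2$ and $1$.

## Appendix. Proofs

Write $\langle y\rangle=(1+|y|^2)^{1/2}$, and let $\|\cdot\|_p$ be the Schatten $p$-norm. A function of $y$ also denotes multiplication by that function on complex $L^2(\mathbb R^2)$. A Fourier multiplier has *order $-r$* if its symbol is bounded by $C\langle\omega\rangle^{-r}$. We use three published results.

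**(F1)** Macaev's theorem (Gohberg and Krein, 1970, Chapter III). The strictly upper triangular part of a square matrix $M$ has Schatten 4-norm at most $C\|M\|_4$, with $C$ absolute.

**(F2)** The Kato–Seiler–Simon inequality (Simon, 2005, Theorem 4.1). For $p\ge2$, the product of a Fourier multiplier with symbol $f$ and multiplication by $g$ has Schatten $p$-norm at most $\|f\|_{L^p}\|g\|_{L^p}$.

**(F3)** Carbery and Wright (2001, Theorem 8). If $X$ is a polynomial of degree two in Gaussian variables and $\mathbb EX^2>0$, then $\Pr\{|X|\le\epsilon(\mathbb EX^2)^{1/2}\}\le C\epsilon^{1/2}$, with $C$ absolute.

If $K_1,K_2$ have orders $-1,-2$, then (F2) and Hölder's inequality for Schatten norms give, for finite-rank $F$,

$$\|K_1F\|_4\le C\|\langle y\rangle^{3/4}F\|,\qquad \|K_1F\|_2\le C\|\langle y\rangle F\|_4,\qquad \|K_2F\|_2\le C\|\langle y\rangle^2F\|. \tag{A.1}$$

Let $E$ be the isometry $c\mapsto\sum_jc_j\psi_j$. Let $E_Q$ be $E$ with the columns $x_j\notin Q$ set to zero. Let $\mathcal V_j$ be the span of $\psi_1,\dots,\psi_j$, and $\Pi_j$ the orthogonal projection onto it.

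If $F$ has columns $F_j$, the operator with columns $\Pi_{j-1}F_j$ is $E$ times the strictly upper triangular part of $E^*F$. By (F1),

$$\|(\Pi_{j-1}F_j)_j\|_4\le C\|F\|_4. \tag{A.2}$$

### A.1. Proof of Theorem 2.1

By scaling and translation, assume $\varphi=1$ and $z_Q=0$. Fix $b\in(a,a_\nu)$.

*Step 1: tilting.* For $\theta\in\mathbb R^2$ with $|\theta|<1$, let $G_\theta$ be the multiplier with symbol $(1+\zeta)^{-s/2}$, where

$$\zeta=\frac{2i\theta\cdot\omega-|\theta|^2}{1+|\omega|^2},$$

and let $H_\theta=G_\theta^2$. Then $G_{-\theta}^*=G_\theta$. The Fourier transform of $k$ is analytic in the tube $|\operatorname{Im}\omega|<1$, with $L^2$ norms bounded on smaller tubes. By the Paley–Wiener theorem,

$$e^{\theta\cdot y}k_x=e^{\theta\cdot x}G_\theta k_x. \tag{A.3}$$

In particular $e^{b|y|}k\in L^2$.

For $|\theta|\le b$ we have $1-b^2\le|1+\zeta|\le2$ and

$$|\tan\arg(1+\zeta)|\le\frac{2b|\omega|}{1-b^2+|\omega|^2}\le\frac b{\sqrt{1-b^2}} .$$

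Thus $|\arg(1+\zeta)|\le\arcsin b<\pi/(2s)$. Hence $G_\theta$ is uniformly bounded, and for some $c>0$,

$$\operatorname{Re}\langle H_\theta v,v\rangle\ge c\|v\|^2\qquad(|\theta|\le b). \tag{A.4}$$

Put $\ell_j(y)=\theta\cdot(y-x_j)$ and

$$u_j(\theta)=\sum_{i\le j}(L^{-1})_{ji}\,e^{\ell_j(x_i)}k_{x_i}\in\psi_j+\mathcal V_{j-1}.$$

By (A.3), $e^{\ell_j}\psi_j=G_\theta u_j(\theta)$. For $i<j$,

$$0=\langle e^{\ell_j}\psi_j,e^{-\ell_j}k_{x_i}\rangle=e^{-\ell_j(x_i)}\langle H_\theta u_j(\theta),k_{x_i}\rangle .$$

We have shown that

$$e^{\ell_j}\psi_j=G_\theta u_j(\theta),\qquad \Pi_{j-1}H_\theta u_j(\theta)=0. \tag{A.5}$$

For $|\theta|\le2$ and small $t$, expand

$$u_j(t\theta)=\psi_j+tu_j'+t^2u_j''+\cdots,\qquad G_{t\theta}=I+tG'+t^2G''+\cdots,$$

and likewise for $H_{t\theta}$. The vectors $u_j',u_j''$ lie in $\mathcal V_{j-1}$. The multipliers $G',H'$ have order $-1$, and $G'',H''$ have order $-2$. For $|\theta|\le b$, moreover, $H_\theta-I$ has order $-1$ and $H_\theta-I-H'$ has order $-2$. All these bounds are uniform in $\theta$.

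Comparing coefficients in (A.5) gives

$$u_j'=-\Pi_{j-1}H'\psi_j,\qquad u_j''=-\Pi_{j-1}(H'u_j'+H''\psi_j), \tag{A.6}$$

$$\ell_j\psi_j=u_j'+G'\psi_j,\qquad \tfrac12\ell_j^2\psi_j=u_j''+G'u_j'+G''\psi_j. \tag{A.7}$$

Let $U',U''$ have columns $u_j',u_j''$ for $x_j\in Q$, and zero columns otherwise.

*Step 2: a second moment bound.* Assume that $Q$ contains a site, and put $\Lambda=\|\langle y\rangle^2E_Q\|$. Then $1\le\Lambda<\infty$. Hölder's inequality gives $\|\langle y\rangle^tE_Q\|\le\Lambda^{t/2}$ for $0\le t\le2$. By (A.6), (A.2) and (A.1),

$$\|U'\|_4\le C\Lambda^{3/8}.$$

The first identity in (A.7) reads

$$U'=(\theta\cdot y)E_Q-E_QX-G'E_Q,$$

where $X$ is diagonal with bounded entries $\theta\cdot x_j$, $x_j\in Q$. Apply $H'$ to this identity. Since $H'$ and $H'G'$ have order $-1$, (A.1) gives

$$\|H'U'\|_4\le C\|\langle y\rangle^{7/4}E_Q\|\le C\Lambda^{7/8}.$$

By (A.6), (A.2) and (A.1), it follows that $\|U''\|_4\le C\Lambda^{7/8}$.

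The second identity in (A.7) now shows that the operator with columns $\ell_j^2\psi_j$, $x_j\in Q$, has norm at most $C\Lambda^{7/8}$. Since

$$(\theta\cdot y)^2=\ell_j^2+2(\theta\cdot x_j)(\theta\cdot y)-(\theta\cdot x_j)^2,$$

the same bound holds for $(\theta\cdot y)^2E_Q$. Taking for $\theta$ the two coordinate vectors, we obtain $\Lambda\le C\Lambda^{7/8}$. Therefore

$$\Lambda\le C,\qquad \|U'\|_4+\|U''\|_4\le C. \tag{A.8}$$

We also need a weighted bound on $U'$. Let $|\theta|\le1$ and let $\eta$ be a coordinate vector. Differentiate (A.3) at zero in the direction $\eta$, and apply the result to the terms of $u_j'(\theta)$. This gives

$$\eta\cdot(y-x_j)\,u_j'(\theta)=G'(\eta)u_j'(\theta)+u_j''(\theta+\eta)-u_j''(\theta)-u_j''(\eta),$$

where the dependence of the coefficients on the direction is now displayed. With (A.8), this yields

$$\|\langle y\rangle U'\|_4\le C. \tag{A.9}$$

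*Step 3: the exponential bound.* For $|\theta|\le b$, put $r_j=u_j(\theta)-\psi_j-u_j'\in\mathcal V_{j-1}$. By (A.5) and (A.6),

$$\Pi_{j-1}H_\theta r_j=-\Pi_{j-1}\{(H_\theta-I-H')\psi_j+(H_\theta-I)u_j'\}.$$

By (A.4), $\|r_j\|$ is at most a constant times the norm of the expression in braces. Summing squares and using (A.1), (A.8) and (A.9),

$$\sum_{x_j\in Q}\|r_j\|^2\le C\|(H_\theta-I-H')E_Q\|_2^2+C\|(H_\theta-I)U'\|_2^2\le C .$$

Thus the operator with columns $u_j(\theta)=\psi_j+u_j'+r_j$, $x_j\in Q$, has bounded norm. By (A.5), $\|e^{\theta\cdot y}E_Q\|\le C$. Since $a<b$, there are finitely many $\theta$ of length $b$ with $a|y|\le\max_\theta\theta\cdot y$ for all $y$. This proves (i).

For (ii), apply (i) with exponent $a'\in(a,b)$ to each square of a unit tiling:

$$\sum_{x_j\in Q}L_{ij}^2=\|E_Q^*k_{x_i}\|^2\le C\|e^{-a'|y-z_Q|}k_{x_i}\|^2\le Ce^{-2a'|x_i-z_Q|}.$$

Multiply by $e^{2a|x_i-z_Q|}$ and sum over $Q$. ∎

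From now on, $a\in(0,a_\nu)$ is fixed, and sums over $Q$ run over a tiling by squares of side $\varphi$.

### A.2. Proof of Theorem 2.2

Put $N=L^{-1}DL-D$. First take $\varphi=1$ and $\sigma(x)=e^{i\xi\cdot x}$. Define $M$ on $\mathcal V_n$ by $Mk_{x_j}=\sigma(x_j)k_{x_j}$. Then $ME-ED=EN^T$.

Taking Fourier transforms shows that $Mv=J(\sigma v)$, where $J$ has symbol $(\langle\omega-\xi\rangle/\langle\omega\rangle)^s$. Hence

$$\|ME-\sigma E\|\le(1+|\xi|)^s-1 .$$

Next let $F=\sigma E-ED$, and let $F_Q$ consist of its columns with $x_j\in Q$. Then

$$F_Q=(\sigma-\sigma(z_Q))E_Q-E_Q(D-\sigma(z_Q)I).$$

Since $\sigma$ is $|\xi|$-Lipschitz, Theorem 2.1(i) gives $\|e^{a|y-z_Q|/2}F_Q\|\le C|\xi|$. By the Cauchy–Schwarz inequality,

$$|Fc(y)|^2\le\Big(\sum_Qe^{-a|y-z_Q|}\Big)\sum_Qe^{a|y-z_Q|}|F_Qc(y)|^2 .$$

The first factor is bounded, so integration gives $\|F\|\le C|\xi|$.

For general $\varphi\le1$, rescaling replaces $\xi$ by $\varphi\xi$. By convexity,

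$$\|N\|\le(1+\varphi|\xi|)^s-1+C\varphi|\xi|\le C\varphi(1+|\xi|)^s .$$

Since $N$ is linear in $\sigma$, integrating against $\mu$ proves (2.2). The second assertion follows from

$$DRD=LD(I+D^{-1}N)(I+D^{-1}N)^TDL^T. \qquad ∎$$

### A.3. Two lemmas

**Lemma A.1.** *Under (C2), the matrix $A=(SL)^*SL$ satisfies*

$$\|A\|\le C\varphi^2,\qquad \operatorname{tr}A\le C\frac{\varphi^2}{h^2},\qquad \max_jA_{jj}\le C\frac{\varphi^4}{h^2},\qquad \|A\|_2\asymp\frac{\varphi^2}h .$$

*Also, the vector of pixel values of any $\delta\in H^s$ satisfies $\|L^{-1}\delta\|\le C\|\delta\|_{H^s}/\varphi$.*

*Proof.* Put $g_x=\sum_jW_j(x)k_{x_j}$, so that $(SLc)(x)=\langle Ec,g_x\rangle$. For $u\in L^2$ let

$$\beta_Q(u)=\sup_{x\in Q}|\langle u,k_x\rangle|\le C\|e^{-a|y-z_Q|/\varphi}u\| .$$

Then $\sum_Q\beta_Q(u)^2\le C\|u\|^2$. By Theorem 2.1(i), $\sum_Q\beta_Q(\psi_j)\le C$ for every $j$. Condition (C2) gives

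$$|\langle u,g_x\rangle|\le C\frac{\varphi^2}{h^2}\sum_{|z_Q-x|\le Ch}\beta_Q(u), \tag{A.10}$$

and this sum has at most $Ch^2/\varphi^2$ terms. The Cauchy–Schwarz inequality yields

$$\|g_x\|^2\le C\varphi^2/h^2,\qquad \int_\Omega|\langle u,g_x\rangle|^2dx\le C\varphi^2\|u\|^2 .$$

These bound $\operatorname{tr}A$ and $\|A\|$, and hence $\|A\|_2^2\le\|A\|\operatorname{tr}A$. For $u=\psi_j$, the left side of (A.10) has supremum at most $C\varphi^2/h^2$ and integral at most $C\varphi^2$. This bounds $A_{jj}$.

Every $\chi\in H^s$ can be written as $\chi(x)=\langle u,k_x\rangle$, with

$$\|u\|^2=C_\nu\varphi^{-2}\int(1+\varphi^2|\omega|^2)^s|\hat\chi(\omega)|^2d\omega. \tag{A.11}$$

For $\chi=\delta$ we have $L^{-1}\delta=E^*u$, which proves the last assertion.

Finally, partition $\Omega$ into equal squares $\mathcal U$ with side between $h/2$ and $h$. Let $g_{\mathcal U}$ be the average of $g_x$ over $\mathcal U$. Choose a smooth cutoff $\chi$ of scale $Ch$ that equals one within distance $C_0h$ of $\mathcal U$. Its representer in (A.11) satisfies $\|u\|\le Ch/\varphi$ and $\langle u,g_{\mathcal U}\rangle=1$. Hence $\|g_{\mathcal U}\|\ge c\varphi/h$. By Jensen's inequality,

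$$\|A\|_2^2=\int_\Omega\int_\Omega\langle g_x,g_{x'}\rangle^2dx\,dx'\ge\sum_{\mathcal U}|\mathcal U|^2\|g_{\mathcal U}\|^4\ge c\varphi^4/h^2. \qquad ∎$$

**Lemma A.2.** *Let $R_t$ be $e^{2\nu t}$ times the correlation matrix with range $\varphi e^t$. Let $L_t$ be its Cholesky factor, and put $F_t=L^{-1}L_t$. For $|t|\le1$, the matrices $F_t$, $F_t^{-1}$ and their $t$-derivatives have norms at most $C_\nu$.*

*Proof.* Put $\Gamma_t=L_t^{-1}\dot L_t$. Since $\dot F_t=F_t\Gamma_t$, it suffices by Gronwall's inequality to bound $\|\Gamma_t\|$. By scaling, take $t=0$ and $\varphi=1$.

The spectral density of $R_t$ is $c_\nu(e^{-2t}+|\omega|^2)^{-s}$. Differentiating,

$$\Gamma_0+\Gamma_0^T=L^{-1}\dot R_0L^{-T}=2s\,E^*KE,$$

where $K$ has symbol $\langle\omega\rangle^{-2}$. The convolution kernel $K(y)$ has a logarithmic singularity and decays at least as fast as $e^{-|y|}$. By Theorem 2.1(i) and the triangle inequality,

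$$\|E_Q^*KE_{Q'}\|_2^2\le C\iint e^{-2a|y-z_Q|}K(y-y')^2e^{-2a|y'-z_{Q'}|}\,dy\,dy'\le Ce^{-a|z_Q-z_{Q'}|}.$$

The matrix $\Gamma_0$ is lower triangular, so its entries are dominated in modulus by those of $\Gamma_0+\Gamma_0^T$. Its blocks therefore satisfy the same Hilbert–Schmidt bound, up to a constant. The Schur test for block matrices gives $\|\Gamma_0\|\le C$. ∎

### A.4. Proof of Theorem 2.3

Put $\tau=\varphi^2/h$ and $\hat t=\log(\hat\varphi/\varphi)$. Write $Y=\delta+\varepsilon$, where $\varepsilon$ is the difference of the errors. Let $D_i=\operatorname{diag}(\sigma_i(x_j))$ and $N_i=L^{-1}D_iL-D_i$. For independent standard normal vectors $z_1,z_2$,

$$L^{-1}\varepsilon=e+w,\qquad e=D_1z_1-D_2z_2,\qquad w=N_1z_1-N_2z_2 .$$

The coordinates of $e$ are independent, with variances bounded above and below. By Theorem 2.2, $\|\operatorname{Cov}w\|\le C\varphi^2$.

*Step 1: coupling.* Let $V$ be $I$ or one of the $V_b$, and put

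$$\Theta(t)=SLF_tVF_t^{-1}(e+w).$$

Scalar factors cancel, so $\Theta(\hat t)=S\hat LV\hat L^{-1}\varepsilon$. By Lemmas A.1 and A.2, $\mathbb E\|\dot\Theta(t)\|^2\le C\operatorname{tr}A\le C\varphi^2/h^2$ for $|t|\le1$. Integrating in $t$ gives, for $\epsilon\le1$,

$$\mathbb E\sup_{|t|\le\epsilon}\|\Theta(t)-\Theta(0)\|\le C\epsilon\varphi/h .$$

By (C3), $|\hat t|\le\epsilon$ with probability tending to one for some deterministic $\epsilon=o(h)$. Also $\mathbb E\|SLVw\|^2\le C\varphi^4/h^2=o(\varphi^2)$. Therefore

$$\|\Theta(\hat t)-SLVe\|=o_P(\varphi). \tag{A.12}$$

Define $\tilde T(V)=\|SLVe\|^2=e^TVAVe$, which is $O_P(\varphi^2/h^2)$. Then

$$\|\Theta(\hat t)\|^2=\tilde T(V)+o_P(\tau). \tag{A.13}$$

*Step 2: the level.* Let $V=\operatorname{diag}(v_j)$ be one of the $V_b$. Given $V$, the difference $\tilde T(I)-\tilde T(V)$ is a centred Gaussian quadratic form. Its variance lies between constant multiples of

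$$\Xi=\sum_{j\ne l}A_{jl}^2\,\mathbf 1\{v_j\ne v_l\}.$$

By Lemma A.1, $\sum_jA_{jj}^2\le C\tau^2\varphi^2/h^2=o(\tau^2)$, so $\mathbb E\Xi\asymp\tau^2$. The indicators for distinct unordered pairs are pairwise independent. Hence

$$\operatorname{Var}\Xi\le\max_jA_{jj}^2\,\|A\|_2^2=o(\tau^4).$$

Thus $\Xi\ge c\tau^2$ with probability tending to one. By (F3), for every $\epsilon>0$,

$$\limsup\Pr\{|\tilde T(I)-\tilde T(V)|\le\epsilon\tau\}\le C\epsilon^{1/2}. \tag{A.14}$$

Under $H_0$, (A.13) and (A.14) show that, with probability tending to one, $T-T_b^*$ has the same sign as $\tilde T(I)-\tilde T(V_b)$ for every $b$. The law of $e$ is invariant under sign changes, so $\tilde T(I),\tilde T(V_1),\dots,\tilde T(V_B)$ are exchangeable. By (A.14), ties among them have probability tending to zero. The rank of the first is therefore asymptotically uniform, which proves (i).

*Step 3: the power.* Put $d=\|\delta\|_{H^s}$ and $f(t)=SL_tVL_t^{-1}\delta$, with $V=V_b$. Then $T_b^*=\|f(\hat t)+\Theta(\hat t)\|^2$.

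On the event $|\hat t|\le1$, condition (C2) eventually holds for the range $\hat\varphi$ with a larger constant. Averaging over the signs and applying Lemma A.1 at that range,

$$\mathbb E\{\|f(\hat t)\|^2\mid\text{data}\}=\sum_j\hat A_{jj}(\hat L^{-1}\delta)_j^2\le Cd^2\varphi^2/h^2,$$

where $\hat A=(S\hat L)^*S\hat L$.

The two lemmas also give $\|f(t)\|+\|\dot f(t)\|\le Cd$ for $|t|\le1$. Given $V$, the variables $\langle f(0),SLVe\rangle$ and $\langle\dot f(t),SLVe\rangle$ are therefore centred Gaussian with standard deviation at most $Cd\varphi$. Integrating in $t$ and using (A.12), we obtain $\langle f(\hat t),\Theta(\hat t)\rangle=O_P(d\varphi)$. Hence

$$T_b^*=\tilde T(V_b)+o_P(\tau)+O_P(d\varphi+d^2\varphi^2/h^2).$$

Similarly,

$$T=\|S\delta\|^2+O_P(\varphi\|S\delta\|)+\tilde T(I)+o_P(\tau).$$

Finally, $\tilde T(I)-\tilde T(V_b)=O_P(\tau)$ because $\Xi\le\|A\|_2^2$. By assumption $d\le C_0\|S\delta\|$ and $\varphi^2\le\tau=o(\|S\delta\|^2)$. Thus $T-T_b^*=\|S\delta\|^2(1+o_P(1))$ for every $b$, which proves (ii). ∎

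## References

Benzi M, Tůma M. Orderings for factorized sparse approximate inverse preconditioners. *SIAM Journal on Scientific Computing* 2000;21:1851–1868.

Canay IA, Romano JP, Shaikh AM. Randomization tests under an approximate symmetry assumption. *Econometrica* 2017;85:1013–1030.

Carbery A, Wright J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 2001;8:233–248.

Castillo-Páez S, Fernández-Casal R, García-Soidán P. Nonparametric bootstrap approach for unconditional risk mapping under heteroscedasticity. *Spatial Statistics* 2020;40:100389.

Combes JM, Thomas L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 1973;34:251–270.

Conley TG, Gonçalves S, Kim MS, Perron B. Bootstrap inference under cross-sectional dependence. *Quantitative Economics* 2023;14:511–569.

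Dette H, Neumeyer N. Nonparametric analysis of covariance. *Annals of Statistics* 2001;29:1361–1400.

Gohberg IC, Krein MG. *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society; Providence: 1970.

Gonçalves S, Kilian L. Bootstrapping autoregressions with conditional heteroskedasticity of unknown form. *Journal of Econometrics* 2004;123:89–120.

Guinness J. Permutation and grouping methods for sharpening Gaussian process approximations. *Technometrics* 2018;60:415–429.

Krishtal I, Strohmer T, Wertz T. Localization of matrix factorizations. *Foundations of Computational Mathematics* 2015;15:931–951.

Schäfer F, Sullivan TJ, Owhadi H. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling and Simulation* 2021;19:688–730.

Sen AB, Saha A. Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168; 2026.

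Shao X. The dependent wild bootstrap. *Journal of the American Statistical Association* 2010;105:218–235.

Simon B. *Trace Ideals and Their Applications.* 2nd ed. American Mathematical Society; Providence: 2005.

Solow AR. Bootstrapping correlated data. *Mathematical Geology* 1985;17:769–775.

Stein ML. The screening effect in kriging. *Annals of Statistics* 2002;30:298–323.

Vazquez E, Bect J. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference* 2010;140:3088–3095.

Wang XF, Ye D. On nonparametric comparison of images and regression surfaces. *Journal of Statistical Planning and Inference* 2010;140:2875–2884.

Wu CFJ. Jackknife, bootstrap and other resampling methods in regression analysis. *Annals of Statistics* 1986;14:1261–1350.
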